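# Some second-order minimax theory for 'naive Bayes' and its competitors when variables far outnumber observations

Claude

*Autonomous unpublished manuscript*

We consider discrimination between two normal populations with means in a Sobolev ellipsoid of smoothness $s$ and an arbitrary well-conditioned covariance matrix, when the number of variables $p$ grows faster than the number of observations $n$. We find the limit of the minimax error over all classifiers, and the next term in its expansion. That term balances a gain of order $n/p$ against a loss of order $n^{-2s/(2s+1)}$, $(\log n/n)^{1/3}$ or $n^{-s/(1-s)}$, according as $s$ is above, equal to or below $1/4$. The constants are exact for $s\le1/4$, and for $s>1/4$ when the populations are well enough separated. A centroid rule with one covariance correction attains the bounds, while linearly shrunken centroid rules without the correction miss them by a power of $n$.

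*Keywords:* discriminant analysis; Kantorovich inequality; minimax regret; naive Bayes; Pinsker constant

## 1. Introduction

Classifiers that ignore correlations often do well when there are too few observations to estimate them. Bickel and Levina (2004, Theorem 1) explained this by a worst-case analysis over Gaussian models with means in an ellipsoid, Mahalanobis distance at least $c$, and covariance eigenvalues in $[k_1,k_2]$. If $p/n\to\infty$, the worst-case error of Fisher's rule tends to $1/2$. For the independence rule, provided $(\log p)/n\to0$, they obtain the value $\overline\Phi(c\sqrt{K_0}/(1+K_0))$. Here $\overline\Phi$ is the normal tail function and $K_0$ is the largest condition number of a correlation matrix in the model. This leaves open what the best classifier achieves, how fast it does so, and whether the sample correlations are of any use.

Much later work imposes sparsity (Fan and Fan 2008; Cai and Zhang 2019), or computes the limiting error of particular rules when $p/n$ converges (Dobriban and Wager 2018; Wang and Jiang 2018). Three papers are closer to our questions.

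- Gadat *et al.* (2020) obtain the excess-risk rate $n^{-2s/(2s+1)}$, up to logarithms, for separated Sobolev means and known identity covariance.
- Minsker *et al.* (2025) show that the averaging classifier is minimax, up to constants in the exponent, when separation is measured in the Euclidean norm.
- Huang and Gu (2025) show, for clustering with diverging separation, that uncertainty about the covariance can put the Bayes error exponent out of reach.

We stay in the model of Bickel and Levina and determine the minimax error to second order, with no upper restriction on $p$. Section 2 states the result. Section 3 analyses a family of corrected centroid rules. Section 4 gives a lower bound for all classifiers, linear or not, and matches the two bounds. The overall plan of linear weights against a Gaussian prior is that of Pinsker (1980). Section 5 is a discussion, and the lemmas are proved in Section 6.

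## 2. Model and main result

We observe $n$ independent vectors from each of $N_p(\mu_0,\Sigma)$ and $N_p(\mu_1,\Sigma)$, and must classify a new vector $X$. Put $N=2n$ and $\nu=(\mu_1-\mu_0)/2$. Rescale so that $k_2=1$, and write $k_1=k=1/K<1$. The parameter set is
$$\Gamma=\{(\mu_0,\mu_1,\Sigma):\ 4\nu^{\mathrm T}\Sigma^{-1}\nu\ge c^2,\ kI\preceq\Sigma\preceq I,\ \mu_0,\mu_1\in B\},$$
where $B=\{\mu:\sum a_j\mu_j^2\le d^2\}$ and $a_j=j^{2s}$, $s>0$. Let $\overline W_\Gamma(\delta)$ be the maximum over $\Gamma$ of the error of $\delta$, the two classes being equally likely. Define
$$m=\frac{1+k}2,\quad h=\frac{1-k}2,\quad r=\frac{c^2}{4K},\quad Q=d^2-\frac rm,\quad G=\frac{h^2r}m,$$
$$c_*=\frac{\sqrt r}m=\frac{c\sqrt K}{1+K},\qquad D=\frac{\varphi(c_*)}{2m^2c_*},$$
where $\varphi$ is the normal density. We assume $Q>0$, so that $B$ has room for the hardest problems. We study the regret
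$$R_\Gamma(\delta)=\overline W_\Gamma(\delta)-\overline\Phi(c_*),\qquad R^*=\inf_\delta R_\Gamma(\delta).$$
Throughout, $c,K,s,d$ are fixed, $n\to\infty$ and $p/n\to\infty$. The letter $C$ denotes constants, and
$$\rho=\begin{cases}N^{-2s/(2s+1)},&s>1/4,\\ (\log N/N)^{1/3},&s=1/4,\\ N^{-s/(1-s)},&s<1/4,\end{cases}\qquad\quad \varepsilon=\rho+\frac Np .$$

Let $y=(\overline X_1-\overline X_0)/2$ and $\overline X=(\overline X_1+\overline X_0)/2$, and let $\hat\Sigma$ be the pooled covariance estimate. Let $\tilde y$ be $y$ with all but its first $J$ coordinates set to zero. For $\Lambda=\operatorname{diag}(\lambda_j)$ and $H=\operatorname{diag}(\eta_j)$, the *corrected centroid rule* is
$$\delta(X)=\mathbf 1\{w^{\mathrm T}(X-\overline X)>0\},\qquad w=\{\Lambda-H(\hat\Sigma-mI)\}\tilde y.\tag{2.1}$$

Two extremal problems give the constants. For $s>1/4$ and $x,t>0$, let
$$\psi_t(x)=\min\{(\lambda-h\eta)^2+t\eta^2:\ (1-\lambda)^2\le x^2\eta(2-\eta)\},\tag{2.2}$$
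$$I_t=\int_0^\infty\psi_t(x^s)\,dx,\qquad A(t)=(2s+1)Q^{1/(2s+1)}\Big(\frac{I_t}{2s}\Big)^{2s/(2s+1)}\in(0,\infty).$$
Put $r^+=r$ if $r\ge1$, and $r^+=(1+r)^2/4$ otherwise. For $s\le1/4$, let
$$V=\max\Big\{2\Big(Q\sum\frac{v_j}{a_j}\Big)^{1/2}-\frac Nr\sum v_j^2:\ v_j\ge0,\ \sum v_j=G\Big\},\tag{2.3}$$
with sums over $N^{1/(2s+1)}<j\le p$. Finally, put $A_{1/4}=(9Q^2r/8)^{1/3}$ and
$$A_s=\max_{x>0}\Big\{2\Big(\frac{QG}{1-4s}\Big)^{1/2}x^{-s}-\frac{2(1-2s)G^2}{(1-4s)rx}\Big\}>0,\qquad s<\tfrac14 .$$

**Theorem 1.** (a) *If $s>1/4$, then*
$$A(r)\rho-\frac{G^2N}{rp}-o(\varepsilon)\ \le\ \frac{R^*}D\ \le\ A(r^+)\rho-\frac{G^2N}{rp}+o(\varepsilon).$$
*The two sides agree when $c^2\ge4K$.*

(b) *If $s\le1/4$, then $R^*=DV+o(\varepsilon)$ and $V=O(\varepsilon)$. Moreover,*
$$V=A_s\rho-\frac{G^2N}{rp}+o(\varepsilon)\tag{2.4}$$
*if $s=1/4$, and also if $s<1/4$ and $p\rho/N$ tends to $0$ or $\infty$.*

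*In both parts, the upper bound is attained by a rule of the form (2.1).*

**Remark.** In particular, the minimax error tends to $\overline\Phi(c\sqrt K/(1+K))$, however fast $p$ grows. This replaces $K_0$ by $K$ in the formula of Bickel and Levina, and $K_0\to K^2$ as $p\to\infty$. Indeed $K_0\le K^2$. For the reverse, take $\nu=\sqrt r\,e_1$ and a block-diagonal $\Sigma$ with blocks $k$, $kI+(1-k)uu^{\mathrm T}$ and $I-(1-k)uu^{\mathrm T}$, where $u$ denotes a long unit vector with equal entries.

The theorem also identifies a critical dimension: $R^*$ is eventually negative if $p\ll N/\rho$ and positive if $p\gg N/\rho$. The correction in (2.1) cannot be dropped, since $N^{-s/(s+1)}$ exceeds $\rho$ by a power of $N$ for every $s$, and we have the following.

**Proposition 1.** *Every rule (2.1) with $H=0$ and $0\le\lambda_j\le\lambda_1=1$ has $R_\Gamma(\delta)\ge C^{-1}N^{-s/(s+1)}$ for large $N$.*

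## 3. The error of corrected centroid rules

Let $\Psi(w)=w^{\mathrm T}\nu/(w^{\mathrm T}\Sigma w)^{1/2}$. Since $\overline X$, $y$ and $\hat\Sigma$ are independent, the error of (2.1) given $w$ is
$$\overline\Phi\big(\Psi(w)(1+1/N)^{-1/2}\big)=\overline\Phi(\Psi(w))+O(1/N).\tag{3.1}$$

We sharpen the usual proof of the Kantorovich inequality. Put $g=(\Sigma-mI)\nu$, so that $\|g\|\le h\|\nu\|$. For $k\le t\le1$,
$$2m-t-k/t=\{h^2-(t-m)^2\}/t\ge h^2-(t-m)^2.$$
Hence, on $\Gamma$,
$$\nu^{\mathrm T}(2mI-\Sigma)\nu\ge r+h^2\|\nu\|^2-\|g\|^2\ge r.\tag{3.2}$$
Expanding around $w=\nu$ and using $\Sigma\preceq I$ gives
$$m^2\Psi(w)_+^2\ge2mw^{\mathrm T}\nu-w^{\mathrm T}\Sigma w\ge r-\mathcal L(w),\qquad \mathcal L(w)=\|w-\nu+g\|^2-h^2\|\nu\|^2.\tag{3.3}$$

**Proposition 2.** *Let $J=o(N)$, $|\lambda_j|\le2$, $0\le\eta_j\le1$, and $\lambda_j=0$ for $j>J$. Suppose there are numbers $\kappa,\zeta$ such that*
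$$\{(1-\lambda_j)u-(1-\eta_j)v\}^2\le\kappa^2(a_j-1)u^2+(1+\zeta)v^2\quad\text{for all }j,u,v,\tag{3.4}$$
$$\kappa^2+|\zeta|+\frac1N\sum(\lambda_j^2+\eta_j^2)=O(\varepsilon),\qquad J^{-2s}+\frac JN\max_{j>J}\eta_j^2=o(\varepsilon).\tag{3.5}$$
*Then the rule (2.1) satisfies $R_\Gamma(\delta)\le D(\kappa^2Q+\zeta G+\mathcal V)+o(\varepsilon)$, where*
$$\mathcal V=\frac1N\sum_{j\le J}\{(\lambda_j-h\eta_j)^2+r^+\eta_j^2\}+\frac rN\sum_{j>J}\eta_j^2 .$$

The proof uses the following bounds on $w'=w-\mathrm Ew$.

**Lemma 1.** *Under the conditions of Proposition 2, $\mathrm E(v^{\mathrm T}w')^2\le C\|v\|^2/N$ and $\mathrm E\|w'\|^4=O(\varepsilon^2)$, uniformly on $\Gamma$. If $\nu^{\mathrm T}\Sigma\nu\to r$, then $\mathrm E\|w'\|^2\le\mathcal V+o(\varepsilon)$.*

***Proof of Proposition 2.*** It suffices to treat an arbitrary sequence of points of $\Gamma$, passing to subsequences when convenient. Put $\mathcal U=\kappa^2Q+\zeta G+\mathcal V=O(\varepsilon)$.

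Whenever $m^2\Psi_+^2\ge r-t$, we have $\overline\Phi(\Psi)\le\overline\Phi(c_*)+Dt+Ct^2$. This is Taylor's theorem for $|t|\le r/2$, and holds for other $t$ once $C$ is large. By Lemma 1, $\operatorname{var}\mathcal L(w)=O(1/N+\varepsilon^2)=o(\varepsilon)$. Taking $t=\mathcal U+o(\varepsilon)+\mathcal L-\mathrm E\mathcal L$, we see that the desired bound follows whenever
$$\mathrm E\mathcal L(w)\le\mathcal U+o(\varepsilon).\tag{3.6}$$

Now $\mathrm Ew=\Lambda\nu-Hg+Hg'$, where $g'=(\Sigma-mI)(\nu-\mathrm E\tilde y)$ has norm at most $dJ^{-s}=o(\sqrt\varepsilon)$. By (3.4), $\|(I-\Lambda)\nu\|^2\le\kappa^2d^2$. Therefore
$$\mathrm E\mathcal L(w)\le\mathcal L_0+\mathrm E\|w'\|^2+o(\sqrt\varepsilon)\|Hg\|+o(\varepsilon),\tag{3.7}$$
where, by (3.4) again,
$$\mathcal L_0=\|(I-H)g-(I-\Lambda)\nu\|^2-h^2\|\nu\|^2\le\kappa^2(d^2-\|\nu\|^2)+\zeta h^2\|\nu\|^2.\tag{3.8}$$

We need a second bound on $\mathcal L_0$. The discriminant condition for (3.4) gives $(1-\lambda_j)^2(1-\eta_j)^2\le\kappa^2a_j\{\zeta+\eta_j(2-\eta_j)\}$. So the $j$th cross term in $\mathcal L_0$ is at most $2\kappa^2a_j\nu_j^2+\frac12\{\zeta+\eta_j(2-\eta_j)\}g_j^2$. It follows that $\mathcal L_0\le O(\varepsilon)-\frac12\|Hg\|^2$. If $\|Hg\|^2/\varepsilon\to\infty$, then (3.7) gives (3.6).

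Suppose then that $\|Hg\|^2=O(\varepsilon)$. Then $\mathrm E\|w-\nu\|^2\to0$, and the error is $\overline\Phi(\Psi(\nu))+o(1)$. Here
$$m^2\Psi(\nu)^2=\nu^{\mathrm T}(2mI-\Sigma)\nu+\frac{(m\|\nu\|^2-\nu^{\mathrm T}\Sigma\nu)^2}{\nu^{\mathrm T}\Sigma\nu}\ge r .$$
If the limit of this quantity exceeds $r$, the limiting error is below $\overline\Phi(c_*)$ and there is nothing to prove. Otherwise (3.2) forces $m\|\nu\|^2\to r$ and $\nu^{\mathrm T}\Sigma\nu\to r$. Then (3.7), (3.8) and Lemma 1 give (3.6). □

***Proof of Proposition 1.*** We may take $J=p$. Let $L=\lceil N^{1/(s+1)}\rceil$, and let $\phi$ be a small constant times $L^{-s}$. For $2\le j\le L$, put $u=e_1\cos\phi+e_j\sin\phi$ and $v=e_1\sin\phi-e_j\cos\phi$. Let $\mu_1=-\mu_0=(r/m)^{1/2}u$. Let $\Sigma$ equal $mI+h(uv^{\mathrm T}+vu^{\mathrm T})$ on the span of $u,v$, and $I$ on its complement. This point lies in $\Gamma$, and
$$\Psi(w)^2=\frac{r/m}{m+2h\tau+m\tau^2+Z},\qquad \tau=\frac{w^{\mathrm T}v}{w^{\mathrm T}u},\quad Z=\sum_{i\ne1,j}\frac{\lambda_i^2y_i^2}{(w^{\mathrm T}u)^2}.$$
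Off an event of exponentially small probability, $\tau$ has mean $(1-\lambda_j)\phi(1+o(1))+O(1/N)$ and second moment $O(\phi^2+1/N)$. Also $\overline\Phi(|\Psi|)$ is increasing in the denominator above, with positive derivative at $m$.

If some $\lambda_j\le1/2$ with $j\le L$, that choice of $j$ gives regret at least $\phi/C$. Otherwise $Z\ge L/(CN)$ with probability $1-O(1/N)$, and the regret is at least $L/(CN)-O(\phi^2+1/N)$. Both bounds have the stated order. □

## 4. Least favourable priors and the minimax regret

**Proposition 3.** *Let $\alpha_j,z_j$, $2\le j\le p$, be real numbers, and put $\sigma_j^2=\alpha_j^2+z_j^2$. Suppose that*
$$\max N\sigma_j^2=O(1),\qquad\sum(N\sigma_j^4+\alpha_j^2+|\alpha_jz_j|)=O(\varepsilon),\qquad\sum z_j^2\to G,\tag{4.1}$$
$$\limsup\sum a_j\alpha_j^2\le Q,\qquad\max a_j\alpha_j^2=o(1/\log N).\tag{4.2}$$
*Then $R^*\ge D\sum\ell_j-o(\varepsilon)$, where*
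$$\ell_j=k\alpha_j^2+2\alpha_jz_j-(m\alpha_j+z_j)^2\frac{u_j}{1+u_j},\qquad u_j=N(\alpha_j^2+z_j^2/r).$$

We first construct the prior. Multiplying $\alpha$ by $1-t$ changes $\sum\ell_j$ by $O(t\varepsilon)$, so we may assume that the first inequality in (4.2) is strict. Vectors indexed by $2,\dots,p$ are multiplied coordinatewise, identified with diagonal matrices when convenient, and embedded in $\mathbb R^p$ with first coordinate zero. Put
$$\varepsilon_1=(\varepsilon/N)^{1/2},\qquad \varepsilon_2=\varepsilon_1\log^2N=o(\varepsilon),\qquad K'=K-\varepsilon_2,$$
$$b_1=\{(K'-1)/2\}^{1/2},\qquad\beta=b_1z/\|z\|.$$
For $\chi\sim N_{p-1}(0,I)$, let
$$b=(b_1,\beta\chi),\qquad\Sigma^{-1}=I+bb^{\mathrm T},\qquad\mu_1=-\mu_0=\nu=(\nu_1,\alpha\chi).$$
The constant $\nu_1>0$ is determined by
$$\nu_1^2+\sum\alpha_j^2+t_0^2=c^2/4+\varepsilon_2,\qquad t_0=\mathrm E\,b^{\mathrm T}\nu=b_1\nu_1+\sum\alpha_j\beta_j.\tag{4.3}$$
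Then $\nu_1^2\to r/m$ and, uniformly in $j$,
$$z_j=(1+o(1))\,kb_1\nu_1\beta_j.\tag{4.4}$$

The inequality of Laurent and Massart (2000, Lemma 1), applied separately to positive and negative weights, gives
$$P\Big\{\Big|\sum t_j(\chi_j^2-1)\Big|>4\|t\|\sqrt x+4\|t\|_\infty x\Big\}\le4e^{-x}.\tag{4.5}$$
Apply it with $x=2\log N$ to $\|b\|^2$, $\|\nu\|^2$, $b^{\mathrm T}\nu$ and $\sum a_j\nu_j^2$. The first three deviate from their means by $o(\varepsilon_2)$ and the last by $o(1)$. So the prior gives $\Gamma$ probability $1-O(N^{-2})$.

After changing the signs of the observations from class 0, the training data $\mathcal D$ consist, given $\chi$, of independent $U_1,\dots,U_N\sim N_p(\nu,\Sigma)$. Let $U$ be the $N\times(p-1)$ matrix of their coordinates $2,\dots,p$. We approximate the log posterior density by the quadratic
$$q(\chi)=-\frac{\|\chi\|^2}2+\frac{N\|b\|^2}{2K'}-\frac12\sum_i\|U_i-\nu\|^2-\frac12\sum_i(b^{\mathrm T}U_i-t_0)^2 .$$
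Its Hessian is $-\mathcal P$, where
$$\mathcal P=I+N\alpha^2-N\beta^2/K'+\beta U^{\mathrm T}U\beta .$$
Let $\mathcal E=\{\mathcal P\succeq I/C_0\}$ for a large constant $C_0$. On $\mathcal E$, let $\Xi=\mathcal P^{-1}$, let $\chi^*$ maximize $q$, and put $\omega=\chi-\chi^*$. Off $\mathcal E$, put $\omega=0$. The next three lemmas concern deterministic weights.

**Lemma 2.** *For $C_0$ large, $P(\mathcal E^c)=O(N^{-2})$. If $|t_j|\le C\sigma_j^2$, then $\mathbf 1_{\mathcal E}\sum t_j\{\Xi_{jj}-(1+u_j)^{-1}\}$ is $o(\varepsilon)$ in $L^2$.*

**Lemma 3.** *If $|t_j|\le C\sigma_j^2$, then $\mathbf 1_{\mathcal E}\sum t_j(\omega_j^2-\Xi_{jj})$ and $\mathbf 1_{\mathcal E}\sum t_j(\omega_j\chi_j-\Xi_{jj})$ are $O(\varepsilon_1)$ in $L^2$.*

**Lemma 4.** *Let $|\gamma_j|\le C\sigma_j$, and let $\xi\sim N_p(0,\Sigma)$ given $(\chi,\mathcal D)$. The total variation distance between the laws of $(\mathcal D,\xi+\gamma\omega)$ and $(\mathcal D,\xi)$ is $O(\varepsilon_1)$.*

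Lemma 4 says that the unlearned part of the parameter can be added to the new observation almost without trace. This is how we handle nonlinear classifiers.

***Proof of Proposition 3.*** Put $x=b_1\nu_1/(1+b_1^2)$, $\gamma=\alpha+x\beta$ and $\nu'=\nu-\gamma\omega$. On $\mathcal E$, the vector $\nu^*=(\nu_1,\alpha\chi^*)$ is a function of $\mathcal D$, and
$$\nu=\nu^*+\alpha\omega,\qquad\nu'=\nu^*-x\beta\omega.$$
By Lemma 4, replacing the new observation $\xi\pm\nu$ first by $\xi\pm\nu^*$ and then by $\xi\pm\nu'$ changes the average error of any classifier by $O(\varepsilon_1)$. The Neyman–Pearson lemma, applied given $(\chi,\mathcal D)$, now yields
$$\overline W_\Gamma(\delta)\ge\mathrm E\,\overline\Phi\big(\{\|\nu'\|^2+(b^{\mathrm T}\nu')^2\}^{1/2}\big)-o(\varepsilon).\tag{4.6}$$

Let $t_1=\sum\beta_j\gamma_j/(1+u_j)$. Both $\|\nu\|^2$ and $b^{\mathrm T}\nu$ have standard deviation $O(\varepsilon_1)$. By Lemmas 2 and 3, the quantity in braces is therefore within $o(\varepsilon)$, in $L^1$, of
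$$\bar q=\nu_1^2+\sum\alpha_j^2-\sum\frac{\gamma_j^2}{1+u_j}+2xt_1+(t_0-t_1)^2 .$$
By (4.1), $t_0-t_1=x+O(\varepsilon)$, so $(t_0-t_1)^2=2x(t_0-t_1)-x^2+O(\varepsilon^2)$. Expanding $\sum\gamma_j^2$, we get
$$\bar q=\frac{2K'}{K'+1}\nu_1^2+\sum\gamma_j^2\frac{u_j}{1+u_j}+O(\varepsilon^2).$$
Equation (4.3) gives
$$\tfrac12(K'+1)\nu_1^2=c^2/4-\sum\alpha_j^2-2b_1\nu_1\sum\alpha_j\beta_j+o(\varepsilon).$$
Using (4.4) and $mx=(1+o(1))kb_1\nu_1$, we conclude that $m^2\bar q=r-\sum\ell_j+o(\varepsilon)$. A Taylor expansion in (4.6) finishes the proof. □

It remains to match Propositions 2 and 3. Write $\ell(\alpha,z)$ for the expression defining $\ell_j$ when $N=1$.

**Lemma 5.** *The function $\psi_t$ is positive, non-increasing and at most $\min(1,Cx^{-4})$. If $t\ge1/4$, the minimizer in (2.2) has $0\le\eta\le1$ and $|\lambda|\le2$. There are continuous functions $\alpha(x),z(x)$ on $(0,\infty)$ such that*
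$$\ell(\alpha(x),z(x))=\psi_r(x)+x^2\alpha(x)^2,\qquad\int_0^\infty x^{2s}\alpha(x^s)^2dx=\frac{I_r}{2s}\quad(s>\tfrac14).$$

**Lemma 6.** *Let $s\le1/4$ and $J=\lfloor N^{1/(2s+1)}\rfloor$, and let $v$ solve (2.3). Put $T=\sum v_j/a_j$, $S=(N/r)\sum v_j^2$ and $\kappa_0^2=(T/Q)^{1/2}$. For some $\zeta$,*
$$\eta_j^0:=Nv_j/r=\tfrac12(\kappa_0^{-2}a_j^{-1}-\zeta)_+,\qquad V=\kappa_0^2Q+\zeta G+S .$$
*Further, $\kappa_0^2+|\zeta|+S=O(\varepsilon)$, $\kappa_0^2a_J\to\infty$ and $\max v_j/a_j=O(T/J)$. Formula (2.4) holds in the cases stated.*

***Proof of Theorem 1.*** We begin with the upper bound in (a). Define $\kappa$ by $\kappa^{2+1/s}=I_{r^+}/(2sNQ)$. Put $J=\lceil\kappa^{-1/s}\log N\rceil$ and $x_j=\kappa(a_j-1)^{1/2}$. Let $(\lambda_j,\eta_j^0)$ be

- $(1,0)$ for $j=1$;
- the minimizer defining $\psi_{r^+}(x_j)$ for $2\le j\le J$;
- $(0,x_j^{-2})$ for $j>J$.

With $\eta_*=GN/(rp)$, set
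$$1-\eta_j=(1-\eta_j^0)(1-\eta_*),\qquad1+\zeta=(1-\eta_*)^2 .$$
Condition (3.4) follows from the constraint in (2.2) and the Cauchy–Schwarz inequality. Since $r^+\ge1/4$, Lemma 5 applies, and Riemann sums give
$$\sum_{2\le j\le J}\psi_{r^+}(x_j)\sim\kappa^{-1/s}I_{r^+},\qquad\sum_{j>J}(\eta_j^0)^2+Jx_J^{-4}=o(\kappa^{-1/s}).$$
Also $0\le\eta_j-\eta_j^0\le\eta_*$. Hence (3.5) holds, and
$$\kappa^2Q+\zeta G+\mathcal V\le\kappa^2Q+\frac{\kappa^{-1/s}I_{r^+}}N-2\eta_*G+\frac{rp\eta_*^2}N+o(\varepsilon)=A(r^+)\rho-\frac{G^2N}{rp}+o(\varepsilon).$$

For the lower bound in (a), define $\kappa$ with $I_r$ in place of $I_{r^+}$, and fix $M>1$. Take
$$(\alpha_j,z_j)=\begin{cases}(0,0),&\kappa j^s<1/M,\\ N^{-1/2}(\alpha(\kappa j^s),z(\kappa j^s)),&1/M\le\kappa j^s\le M,\\ (0,\sqrt{G/p}),&\kappa j^s>M.\end{cases}$$
The middle range has $O(N\rho)$ indices, so (4.1) holds. Lemma 5 gives (4.2). The last range contributes at least $-G^2N/(rp)$ to $\sum\ell_j$. The contribution of the middle range is asymptotic to
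$$\frac{\kappa^{-1/s}}N\int_{M^{-1/s}}^{M^{1/s}}\{\psi_r(x^s)+x^{2s}\alpha(x^s)^2\}\,dx .$$
Divided by $\rho$, this tends to $A(r)$ as $M\to\infty$. This proves (a).

For (b), use the notation of Lemma 6, and note that $\max\eta_j^0\to0$ and $J/N+J^{-2s}=o(\rho)$. Take $(\lambda_j,\eta_j)=(1,|\zeta|)$ for $j\le J$. For $j>J$, take $\lambda_j=0$ and $1-\eta_j=(1-2\eta_j^0)^{1/2}$. Since $\zeta+2\eta_j^0\ge\kappa_0^{-2}a_j^{-1}$, Cauchy–Schwarz gives (3.4) with $\kappa^2=(1+\zeta)\kappa_0^2a_J/(a_J-1)$. Also (3.5) holds and $\mathcal V=S+o(\varepsilon)$. Thus $R_\Gamma(\delta)\le DV+o(\varepsilon)$.

Conversely, take $z_j=\sqrt{v_j}$ and $\alpha_j=z_j/(\kappa_0^2a_j)$ for $j>J$, and zero for $j\le J$. Then
$$\sum a_j\alpha_j^2=Q,\qquad\sum\alpha_j^2\le Q/a_J=o(\varepsilon),\qquad\sum\alpha_jz_j=\sqrt{QT}.$$
Uniformly in $j$, we have $\alpha_j=o(z_j)$, $u_j\to0$ and $a_j\alpha_j^2=O(1/J)$. So Proposition 3 applies, with $\sum\ell_j=2\sqrt{QT}-S+o(\varepsilon)=V+o(\varepsilon)$. □

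## 5. Discussion

When $p/n\to\infty$, ignoring the covariance costs nothing to first order in the worst case. Proposition 1 shows why it costs something at second order. The hardest covariance makes the error sensitive to the bias of the estimated mean, and not merely to its square. The correction in (2.1) offsets this effect.

In the rule used for $s>1/4$, the required weights $\eta_j^0$ decay like $j^{-2s}$. They are square summable exactly when $s>1/4$, which explains the change of rate. Below that smoothness, and for large $p$, the optimal rule uses sample covariances with about $n^{1/(1-s)}$ variables, many more than there are observations. No such change occurs for known white noise (Gadat *et al.* 2020).

Two questions remain open. When $s>1/4$ and $c^2<4K$, we have determined the order of the positive term, but have only bracketed its constant between $A(r)$ and $A(r^+)$. Also, our weights depend on $c,K,s,d$, and we have not studied adaptation.

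## 6. Proofs of the lemmas

***Proof of Lemma 1.*** Write $w'$ as the sum of the uncorrelated vectors
$$w^{(1)}=\{\Lambda-H(\Sigma-mI)\}(\tilde y-\mathrm E\tilde y),\qquad w^{(2)}=-H(\hat\Sigma-\Sigma)\tilde y .$$
We have $\operatorname{cov}y=\Sigma/N$ and, for fixed $u,v$,
$$\operatorname{var}(u^{\mathrm T}\hat\Sigma v)=\{(u^{\mathrm T}\Sigma u)(v^{\mathrm T}\Sigma v)+(u^{\mathrm T}\Sigma v)^2\}/(N-2).$$
These give the first assertion, and also
$$N\,\mathrm E\|w^{(2)}\|^2=(\nu^{\mathrm T}\Sigma\nu+o(1))\sum\eta_j^2\Sigma_{jj}+O(1).$$
Let $\Sigma_J$ be the upper $J\times J$ corner of $\Sigma$. For $j\le J$, $N\operatorname{var}w_j^{(1)}$ is the $j$th diagonal entry of $\Sigma_J\{\lambda_jI-\eta_j(\Sigma_J-mI)\}^2$. Each column of $\Sigma$ has norm at most one, so the coordinates $j>J$ contribute at most $J\max_{j>J}\eta_j^2$ to $N\,\mathrm E\|w^{(1)}\|^2$.

Thus $\mathrm E\|w'\|^2=O(\varepsilon)$. The fourth-moment bound follows because $\|w'\|^2$ is a Gaussian polynomial of degree at most six. On Gaussian polynomials of bounded degree, all $L^q$ norms with $q<\infty$ are equivalent, with dimension-free constants (Janson 1997, Chapters 3 and 5).

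Finally, put $a=\lambda-h\eta$. For $0<t\le1$, Cauchy–Schwarz gives
$$t\{\lambda-\eta(t-m)\}^2+rt\eta^2=t\{a+\eta(1-t)\}^2+rt\eta^2\le a^2+t(1+r-t)\eta^2\le a^2+r^+\eta^2 .$$
Applying this to the eigenvalues of $\Sigma_J$ proves the last assertion. □

***Proof of Lemma 2.*** If $Z$ has $l$ independent $N(0,T)$ rows and $x\ge l$, then with probability at least $1-4e^{-x}$,
$$\|ZZ^{\mathrm T}-(\operatorname{tr}T)I\|\le C\{(x\|T\|\operatorname{tr}T)^{1/2}+x\|T\|\}.\tag{6.1}$$
This follows from (4.5) and a $1/4$-net of the unit sphere with at most $9^l$ points.

Fix $j_0$. Let block 1 consist of $j_0$ and the indices with $N\sigma_j^2>\varepsilon^{1/4}$, and let block 2 be the rest. By (4.1), block 1 has $l=O(N\sqrt\varepsilon)=o(N)$ elements, so its share of $\sum\beta_j^2$ is $o(1)$. By (4.5), with probability $1-O(N^{-2})$, both $\alpha\chi$ and the block 1 part of $b$ have norm $o(1)$. Condition on such a $\chi$, and recall that $\Sigma=I-bb^{\mathrm T}/(1+\|b\|^2)$.

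The rows of $U_{(1)}$ have mean of norm $o(1)$ and covariance $I+o(1)$. The rows of $Y=U_{(2)}\beta_{(2)}$ have mean of norm $o(N^{-1/2})$, and their covariance has norm $o(1/N)$ and trace $b_1^2+o(1)$. Apply (6.1) to the transpose of the standardized $U_{(1)}$ with $x=l+2\log N$, and to the centred $Y$ with $x=N$. With probability $1-O(N^{-2})$, uniformly in $j_0$, we obtain in operator norm
$$N^{-1}U_{(1)}^{\mathrm T}U_{(1)}=I+o(1),\qquad YY^{\mathrm T}=b_1^2I+o(1).$$

Let $F=I+N\alpha^2-N\beta^2/K'$, so that $F_{(2)}=I+o(1)$. Then $\mathcal P_{22}\succeq(1-o(1))I$ and $\|\mathcal P_{12}\|=O(1)$. The Schur complement of $\mathcal P_{22}$ is
$$F_{(1)}+\beta_{(1)}U_{(1)}^{\mathrm T}(I+YF_{(2)}^{-1}Y^{\mathrm T})^{-1}U_{(1)}\beta_{(1)} .$$
In the positive semidefinite order, it lies between diagonal matrices with entries
$$1+N\alpha_j^2+N\beta_j^2\Big(\frac2{K'+1}-\frac1{K'}\pm o(1)\Big)=1+u_j+o(N\sigma_j^2),$$
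where we used (4.4). Block inversion shows that $\mathcal E$ occurs and that $\Xi_{j_0j_0}=(1+u_{j_0})^{-1}+o(N\sigma_{j_0}^2)$. Since $\Xi$ is bounded on $\mathcal E$, Minkowski's inequality bounds the required norm by
$$\sum\sigma_j^2\{o(N\sigma_j^2)+O(1/N)\}=o(\varepsilon).\qquad\square$$

***Proof of Lemma 3.*** Up to a constant, the log posterior density is
$$\log\pi(\chi)=-\frac{\|\chi\|^2}2+\frac N2\log(1+\|b\|^2)-\frac12\sum_i\|U_i-\nu\|^2-\frac12\sum_i\{b^{\mathrm T}(U_i-\nu)\}^2 .$$
On $\mathcal E$, therefore, $\nabla\log\pi=-\mathcal P\omega+\Theta$, where
$$\Theta=N\Big(\frac1{1+\|b\|^2}-\frac1{K'}\Big)\beta^2\chi+2\Big\{\sum_ib^{\mathrm T}(U_i-\nu)\Big\}\alpha\beta\chi+(b^{\mathrm T}\nu-t_0)\,\beta\sum_iU_i .$$
In every $L^q$, $q<\infty$, the quantities $1+\|b\|^2-K'$, $b^{\mathrm T}\nu-t_0$ and $\|\sigma^2\chi\|$ are $O(\varepsilon_1)$. The sum in braces and $\|\beta\sum U_i\|$ are $O(\sqrt N)$. Hölder's inequality gives $\|\Theta\|=O(\sqrt\varepsilon)$.

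From now on, all variables are restricted to $\mathcal E$. The density $\pi$ is bounded by a polynomial times a Gaussian density. So we may integrate by parts in the manner of Stein (1981). For a polynomial vector field $Z(\chi)$,
$$\mathrm E(\omega^{\mathrm T}Z\mid\mathcal D)=\mathrm E\{\operatorname{tr}(\Xi\nabla Z)+\Theta^{\mathrm T}\Xi Z\mid\mathcal D\}.\tag{6.2}$$
Constant fields give $\omega=\chi-\mathrm E(\chi\mid\mathcal D)+\Xi\,\mathrm E(\Theta\mid\mathcal D)$. By Jensen's inequality, in every $L^q$, $q<\infty$,
$$\|\Theta\|=O(\sqrt\varepsilon),\qquad\|\sigma\omega\|=O(1),\qquad\|\sigma^2\omega\|+\|\sigma^2\chi\|=O(\varepsilon_1).\tag{6.3}$$

Let $Z=t\omega$ or $Z=t\chi$, and put $f=\omega^{\mathrm T}Z-\operatorname{tr}(t\Xi)$. Applying (6.2) to $fZ$ and using (6.3),
$$\mathrm Ef^2=\mathrm E\{(Z+t\omega)^{\mathrm T}\Xi Z+f\,\Theta^{\mathrm T}\Xi Z\}\le C\varepsilon_1^2+C\varepsilon_1(\mathrm Ef^2)^{1/2}.$$
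Hence $\mathrm Ef^2=O(\varepsilon_1^2)$. □

***Proof of Lemma 4.*** Again we work on $\mathcal E$. Put $v=\gamma\omega$, $e=b^{\mathrm T}\xi$ and $X_\tau=\xi+\tau v$ for $0\le\tau\le1$. Given $(\chi,\mathcal D)$, the variable $e$ is centred normal with variance at most one. For measurable $f$ with $0\le f\le1$,
$$\frac d{d\tau}\mathrm Ef(\mathcal D,X_\tau)=\mathrm E\{f(\mathcal D,X_\tau)(v^{\mathrm T}\xi+e\,v^{\mathrm T}b)\}.\tag{6.4}$$
The gradient in $\chi$ of the log joint density of $(\chi,\mathcal D,X_\tau)$ is
$$\varsigma=-\mathcal P\omega+\Theta'+(\tau\gamma-e\beta)\xi,\qquad\Theta'=\Theta+\frac{\beta^2\chi}{1+\|b\|^2}+\tau e\gamma\beta\chi .$$
It has conditional mean zero given $(\mathcal D,X_\tau)$. Hence
$$\mathrm E\{f(\mathcal D,X_\tau)\,\varsigma^{\mathrm T}\Xi\gamma X_\tau\}=0.\tag{6.5}$$

We evaluate the three parts of $\varsigma^{\mathrm T}\Xi\gamma X_\tau$ in $L^1$.

The first is exactly $-v^{\mathrm T}\xi-\tau\|v\|^2$.

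The second is $O(\varepsilon_1)$. To see this, condition on $(\chi,\mathcal D)$ and use (6.3) and $\|\Xi\gamma\|=O(N^{-1/2})$.

For the third, let $M$ be $\gamma\Xi\gamma$ or $\beta\Xi\gamma$. Its operator norm is $O(1/N)$, and its Hilbert–Schmidt norm is at most $C(\sum\sigma_j^4)^{1/2}=O(\varepsilon_1)$. Since $I-\Sigma$ has rank one and norm at most one, $\xi^{\mathrm T}MX_\tau=\operatorname{tr}M+O(\varepsilon_1)$ in $L^2$. By Lemma 3, the third part is thus $\tau\|v\|^2-e\,v^{\mathrm T}b+O(\varepsilon_1)$.

Adding the three parts gives
$$\varsigma^{\mathrm T}\Xi\gamma X_\tau=-(v^{\mathrm T}\xi+e\,v^{\mathrm T}b)+O(\varepsilon_1).$$
By (6.5), the derivative (6.4) is $O(\varepsilon_1)$, uniformly in $f$ and $\tau$. □

***Proof of Lemma 5.*** The constraint in (2.2) is the ellipse $(1-\lambda)^2/x^2+(1-\eta)^2\le1$. It grows with $x$ and excludes the origin. It contains $(1,0)$, and contains $(0,x^{-2})$ if $x\ge1$. This gives the first claim.

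The minimizer is unique and lies on the boundary. With $a=\lambda-h\eta$, it satisfies
$$a=\vartheta(1-\lambda)/x^2,\qquad t\eta-ha=\vartheta(1-\eta)\tag{6.6}$$
for a multiplier $\vartheta>0$. All these quantities are continuous in $x$. If $\eta>1$, then $ha>t$, so $\lambda<1$ and $ha<h(1-h)\le1/4$. This is impossible when $t\ge1/4$. In that case also $|\lambda|\le|a|+h\le2$.

Now let $t=r$. For any $\alpha,z$, put $g=z-h\alpha$. Direct calculation gives
$$\ell(\alpha,z)+g^2=\frac{(\alpha+g)^2}{1+\alpha^2+z^2/r}=\min_{\lambda,\eta\in\mathbb R}\big[\{(1-\lambda)\alpha+(1-\eta)g\}^2+(\lambda-h\eta)^2+r\eta^2\big].$$
Inserting the minimizer of (2.2) and using Cauchy–Schwarz, we get $\ell(\alpha,z)-x^2\alpha^2\le\psi_r(x)$. Equality holds for $\alpha=\sqrt\vartheta(1-\lambda)/x^2$ and $g=\sqrt\vartheta(1-\eta)$. Indeed, the term in braces is then $\sqrt\vartheta$, we have $x^2\alpha^2+g^2=\vartheta$, and (6.6) becomes the normal equations of the minimization. This defines $\alpha(x)$ and $z(x)$.

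It also shows that $\psi_r$ is a convex function of $x^2$, with derivative $-\alpha(x)^2$. Thus $x^{2s}\alpha(x^s)^2=-\frac x{2s}\frac d{dx}\psi_r(x^s)$, and integration by parts gives the integral. □

***Proof of Lemma 6.*** The formula for $\eta_j^0$ is the Kuhn–Tucker condition. Multiplying it by $v_j$ and summing gives $\zeta G=\kappa_0^2Q-2S$, and hence the formula for $V$.

Let $S_L$ be the part of $S$ coming from $j\le L$. By Cauchy–Schwarz,
$$T\le GL^{-2s}+\Big(\frac{rS_L}N\sum_{J<j\le L}j^{-4s}\Big)^{1/2}.\tag{6.7}$$
With $L=\rho^{-1/s}$, this gives
$$\sqrt T\le C(\rho+S^{1/4}\rho^{3/4}).\tag{6.8}$$
Comparison with constant $v$ gives $S\le2\sqrt{QT}+CN/p$. Together these show that $S$, $\kappa_0^2$, $\zeta$ and $V$ are $O(\varepsilon)$.

Let $L_0$ be the last index with $v_j>0$. Since $G^2\le L_0rS/N$, we have $L_0\ge N/(C\varepsilon)$, so $L_0/J\to\infty$. Also
$$\eta_j^0\ge\tfrac12\kappa_0^{-2}(a_j^{-1}-a_{L_0}^{-1}).\tag{6.9}$$
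For fixed $M$ and large $N$, it follows that $\eta_j^0\ge1/(4\kappa_0^2a_j)$ on $J<j\le MJ$. Substituting in $Q\kappa_0^4=T$ and using $Ja_J\sim N$,
$$Q(\kappa_0^2a_J)^3\ge(r/4+o(1))\int_1^Mx^{-4s}dx .$$
Letting $M\to\infty$ proves $\kappa_0^2a_J\to\infty$. Next, $v_{J+1}\le Cv_{2J}$: this is immediate if $\zeta\le0$, and follows from (6.9) if $\zeta>0$. Since $v_j/a_j$ is non-increasing, $\max v_j/a_j\le CT/J$.

It remains to prove (2.4).

*Case $p\rho/N\to0$.* Here (6.8) gives $\sqrt T=o(\varepsilon)$. Also $S\ge G^2N/(rp)$, with asymptotic equality for constant $v$. This gives (2.4).

*Case $s<1/4$ and $p\rho/N\to\infty$.* Now $\varepsilon\sim\rho$. Summing (6.9) gives $L_0^{1-2s}\le CN\kappa_0^2$, so $L_0\asymp N/\rho=o(p)$. Hence $v_j$ is proportional to $(j^{-2s}-L^{-2s})_+$, with $L=xN/\rho$ and $x$ in a compact subset of $(0,\infty)$. For vectors of this form, Riemann sums give
$$T\sim\frac{GL^{-2s}}{1-4s},\qquad\sum v_j^2\sim\frac{2(1-2s)G^2}{(1-4s)L},$$
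locally uniformly in $x$. Every fixed $x$ is feasible for large $N$, so $V\sim A_s\rho$.

*Case $s=1/4$.* Since $N\varepsilon^3\to\infty$, we can choose $L$ with $\varepsilon^{-4}\ll L\ll N/\varepsilon$. Then $\sum_{j\le L}v_j\le(LrS/N)^{1/2}\to0$, so
$$S-S_L\ge(1-o(1))G^2N/(rp).$$
Since $J\sim N^{2/3}$ and $L\le N^{4/3}$, we have $\sum_{J<j\le L}j^{-1}\le(\frac23+o(1))\log N$. By (6.7),
$$V\le\max_{t\ge0}\Big\{2\sqrt Q\Big(\frac{2rt\log N}{3N}\Big)^{1/4}-t\Big\}-\frac{G^2N}{rp}+o(\varepsilon).$$
The maximum equals $A_{1/4}\rho$ and is attained at $t_*=A_{1/4}\rho/3$.

For the reverse inequality, by the first case we may assume $p\ge L_1=N^{4/3}/\log N$. Take $v_j\propto j^{-1/2}$ on $J<j\le L_1$, scaled so that $(N/r)\sum v_j^2=t_*$. This gives equality in the Cauchy–Schwarz step of (6.7), and has total mass at most $(L_1rt_*/N)^{1/2}=o(1)$. Spread the remaining mass evenly over $J<j\le p$. This does not decrease $T$, and adds $(1+o(1))G^2N/(rp)$ to $S$. Thus (2.4) holds. □
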